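# Optimal Rates for Learning Populations of Preferences from a Fixed Set of Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

When every user answers one pairwise comparison, finitely many item pairs cannot identify the distribution of ideal points in dimension $d\ge2$. Tatli, Chen and Vinayak (2024) bounded the error of a regularized estimator for this problem, but their bound has a bias term that does not vanish. We determine the best possible accuracy. With $T$ fixed pairs and $n_p$ users per pair, the minimax Wasserstein error over all distributions on the unit ball is
$$T^{-1/\kappa}+(Tn_p)^{-1/(2d+1)},\qquad \kappa=\tfrac73\ \ (d=2),\qquad \kappa=d+\tfrac12\ \ (d\ge3),$$
up to a factor $T^{o(1)}$. The lower bound holds for every choice of pairs. The upper bound is attained by unregularized least squares on pairs that we construct. We also obtain vanishing error bounds in the graph Wasserstein distance and, for smooth populations, in total variation.

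## 1 INTRODUCTION

Pairwise comparisons are a cheap way to survey what people like. In the ideal point model (Coombs, 1950), items and users are points of $\mathbb R^d$, and a user prefers the nearer of two items. An answer therefore tells us on which side of a bisecting hyperplane the user lies. If each user answers only once, we can estimate the mass of one halfspace per pair and nothing else.

Tatli, Chen and Vinayak (2024) introduced the problem of learning the population from such data. For $d\ge2$ they showed that the masses of the regions cut out by the hyperplanes are not identifiable. Their main recovery result, Theorem 5.2, bounds the error of graph regularized least squares by a bias term plus a sampling term. They left two questions open: how far apart can populations with the same answers be, and what can be guaranteed in the graph Wasserstein distance?

**Goal:** Find the smallest error achievable with $T$ pairs and $n_p$ users per pair, when the pairs are chosen as well as possible.

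**Our contribution:** We answer this question, up to subpolynomial factors, in every dimension $d\ge2$.

- We construct $T$ pairs for which any two populations with the same answers are within Wasserstein distance $\tilde O(T^{-1/\kappa})$ (Theorem 4.1).
- We prove that no choice of pairs has a better exponent (Theorem 4.2). In particular, the rate $T^{-1/d}$ suggested by counting dimensions is unattainable.
- We show that least squares without a regularizer attains the minimax rate jointly in $T$ and $n_p$. The same upper bound holds in the graph Wasserstein distance (Theorem 4.3).
- For smooth populations, we give a total variation bound on the region masses in which both terms vanish (Theorem 4.4).

## 2 PROBLEM SETUP

Fix $d\ge2$. Let $\mathcal P$ be the set of probability distributions on the closed unit ball $\mathbb B\subset\mathbb R^d$. Users are drawn independently from an unknown $P^\star\in\mathcal P$. Each pair $t$ in a set $\mathcal T$ of item pairs defines the open halfspace $H_t$ of users who prefer its first item. Write
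$$q(P)=(P(H_t))_{t\in\mathcal T},\qquad \|a\|_{\mathcal T}^2=\frac1{|\mathcal T|}\sum_t a_t^2 .$$
Each pair is shown to $n_p$ new users, and $\hat q$ is the vector of empirical frequencies. We allow $|\mathcal T|\le T$ and put $N=Tn_p$.

Points that give the same answers form a *region*. Let $\mathcal H(\mathcal T)$ be the set of regions, and let $\mathbf p^\star$ and $\hat{\mathbf p}$ be the region masses of $P^\star$ and of an estimate $\hat P$. The binary matrix $\mathbf H$ maps region masses to the masses on both sides of each hyperplane.

We use three losses: total variation (TV), the Euclidean 1-Wasserstein distance $W_1$, and the graph Wasserstein distance $W_{\mathcal G}$. In $W_{\mathcal G}$, the cost of moving mass between two regions is their normalized graph distance, that is, the fraction of pairs on which they disagree. The ambiguity left by exact data is
$$\operatorname{diam}(\mathcal T)=\sup\{W_1(P,P'):P,P'\in\mathcal P,\ q(P)=q(P')\}.$$
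Throughout, $\kappa=7/3$ if $d=2$ and $\kappa=d+1/2$ if $d\ge3$. The positive constants $c,C$ depend only on $d$ and may change between occurrences.

## 3 RELATED WORKS

The model is a random coefficients binary choice model. Gautier and Kitamura (2013) and Gautier and Le Pennec (2018) estimate smooth densities in that model from a new random hyperplane for each user. Gu and Koenker (2022) compute the maximum likelihood estimator on the arrangement. Ge et al. (2026) study identifiability for linear utilities. Our exponents in $N$ are the usual ones for an inverse problem of order $(d+1)/2$, and we derive them by standard methods (van de Geer, 2000; Tsybakov, 2009). The new part is the dependence on the number of distinct pairs.

The closest recent work is by Lim and Zhang (2026), who observe integrals of $(\theta\cdot u-b)_+$ in place of halfspace masses. They find minimax $W_1$ rates for Sobolev densities. For arbitrary distributions, their bounds on the diameter left by $T$ exact measurements are of order $T^{-1/d}$ from below and $(\log T/T)^{2/(d(d+3))}$ from above. We are not aware of earlier matching exponents for arbitrary distributions under either kind of measurement.

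Quantitative Cramér–Wold theorems compare $W_1$ with distances between all one-dimensional projections (Bobkov and Götze, 2024; Carlier et al., 2025; Niles-Weed and Shkrob, 2026). The extremal examples in the last two papers are built from thin slabs with vanishing moments. Our lower bound starts from a similar object. The main work is to modify it so that an arbitrary finite set of halfspaces cannot see it at all.

By duality, $\operatorname{diam}(\mathcal T)$ is twice the worst uniform error in approximating a 1-Lipschitz function by the span of $1$ and the indicators $1_{H_t}$. In $L^2$, fixed hyperplanes achieve the error $T^{-1/d}$ (Petrushev, 1998; Liu et al., 2025). Mao et al. (2024) treat the uniform norm by Radon inversion, with hyperplanes that depend on the function. Our results give the uniform exponent for fixed hyperplanes.

## 4 HIGHER DIMENSIONAL SETTINGS

All proofs are in the appendix.

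**The earlier bound:** Theorem 5.2 of Tatli et al. (2024) bounds $\mathrm{TV}(\mathbf p^\star,\hat{\mathbf p})$ by a sampling term plus
$$\frac\lambda2\sqrt{|\mathcal H(\mathcal T)|}\,\|\mathbf R^{-1}\|_2^2\,\|\mathbf L\|_2\,\|\mathbf p^\star-\bar\alpha\|_2. \tag{1}$$
Here $\mathbf L$ is a graph Laplacian, $\mathbf R^\top\mathbf R=\mathbf H^\top\mathbf H+\lambda\mathbf L$, and $\bar\alpha$ is the normalized vector of region volumes.

**Proposition 1.** *If $\mathbf H$ has a nontrivial kernel, then (1) is at least $\mathrm{TV}(\mathbf p^\star,\bar\alpha)$ for every $\lambda>0$.*

So that bound never falls below the error of the guess $\bar\alpha$, which uses no data.

**Identifiability:** Although exact identification is impossible, suitable pairs confine the population to a small Wasserstein ball.

**Theorem 4.1.** *(Stability) For every $T\ge T_0(d)$ there is a set $\mathcal T_T$ of between $T/2$ and $T$ pairs such that, for all $P,P'\in\mathcal P$,*
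$$W_1(P,P')\le(\log T)^C\Big(T^{-1/\kappa}+\|q(P)-q(P')\|_{\mathcal T_T}^{2/(d+1)}\Big).$$

With $h\approx T^{-1/\kappa}$, the hyperplanes have about $h^{1-d}$ normal directions and many randomly jittered offsets per direction. The construction succeeds with probability at least $1-1/T$.

**Theorem 4.2.** *(Limit for every set of pairs) For every $\varepsilon>0$ there is $c_{d,\varepsilon}>0$ such that every set $\mathcal T$ of at most $T$ pairs satisfies*
$$\operatorname{diam}(\mathcal T)\ge c_{d,\varepsilon}\,T^{-1/\kappa-\varepsilon}.$$

**Recovery Guarantees:** For a class $\mathcal C\subset\mathcal P$, consider
$$\hat P\in\arg\min_{P\in\mathcal C}\|q(P)-\hat q\|_{\mathcal T}. \tag{2}$$
For $\mathcal C=\mathcal P$, this is the quadratic program of Tatli et al. with $\lambda=0$, restricted to the regions that meet $\mathbb B$. The mass of each region may be placed anywhere in its intersection with $\mathbb B$.

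**Theorem 4.3.** *(Minimax recovery) Query $\mathcal T_T$ and take $\mathcal C=\mathcal P$. For every $P^\star\in\mathcal P$ and $n_p\ge1$, with probability at least $1-\delta$, every solution of (2) satisfies*
$$\max\{W_1(P^\star,\hat P),\,W_{\mathcal G}(\mathbf p^\star,\hat{\mathbf p})\}\le(\log T)^C\sqrt{\log(2/\delta)}\,\Big(T^{-1/\kappa}+N^{-1/(2d+1)}\Big).$$
*Conversely, for every set of at most $T$ pairs, every estimator $\hat P$ and every $\varepsilon>0$,*
$$\sup_{P^\star\in\mathcal P}\mathbb E\,W_1(P^\star,\hat P)\ge c_{d,\varepsilon}\Big(T^{-1/\kappa-\varepsilon}+N^{-1/(2d+1)}\Big).$$

For $d\ge3$ the rate equals $(T\min\{T,n_p\})^{-1/(2d+1)}$. Thus asking more than about $T$ users per pair brings no further gain in the worst case.

**Regularization:** Recovery in total variation needs an assumption. If two hyperplanes cross at an interior point $u$ of $\mathbb B$, the populations $\frac12(\delta_{u+v}+\delta_{u-v})$ give the same answers for all small generic $v$, and two of them occupy disjoint sets of regions. For $0<\gamma\le1$, let $\mathcal P_{\gamma,B}$ consist of those $P\in\mathcal P$ with $\mathrm{TV}(P,P(\cdot+v))\le B|v|^\gamma$ for all $v$. The case $\gamma=1$ covers densities of bounded variation. This class is compact in total variation, so (2) has a solution.

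**Theorem 4.4.** *(Recovery in total variation) Query $\mathcal T_T$ and suppose $P^\star\in\mathcal C=\mathcal P_{\gamma,B}$. With probability at least $1-\delta$,*
$$\mathrm{TV}(\mathbf p^\star,\hat{\mathbf p})\le\mathrm{TV}(P^\star,\hat P)\le(1+B)(\log T)^C\sqrt{\log(2/\delta)}\,\Big(T^{-\gamma/\kappa}+N^{-\gamma/(2\gamma+2d+1)}\Big).$$

## 5 CONCLUSIONS AND FUTURE WORK

Determining every population to Wasserstein accuracy $h$ takes $h^{-7/3+o(1)}$ fixed pairs in the plane and $h^{-d-1/2+o(1)}$ in higher dimensions. Least squares achieves this with a nearly optimal number of users. It remains open whether choosing pairs adaptively lowers the count to $h^{-d}$, how few distinct items suffice, and what the best exponent of $T$ is in Theorem 4.4.

# Supplementary Materials

## A Limitations

We assume bounded support and noiseless responses. Unlike the bound of Tatli et al., our upper bounds require the learner to choose the items. Some such condition is necessary, since parallel hyperplanes reveal only one marginal. The lower bounds concern fixed pairs, and the worst population may depend on them. We prove optimality only for $W_1$, and only up to $T^{o(1)}$. The results are asymptotic, and we report no experiments.

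## B Proofs

### B.1 Proof of Proposition 1

A unit vector $x\in\ker\mathbf H$ has $\|\mathbf Rx\|_2^2=\lambda x^\top\mathbf Lx\le\lambda\|\mathbf L\|_2$. Hence $\lambda\|\mathbf L\|_2\|\mathbf R^{-1}\|_2^2\ge1$. By Cauchy–Schwarz, (1) is then at least $\frac12\|\mathbf p^\star-\bar\alpha\|_1$. ∎

### B.2 Proof of Theorem 4.1

Put $L=\log T$, $p=2d/(d+1)$ and $h=1/\lceil T^{1/\kappa}\rceil$.

**The pairs.** Bondarenko et al. (2013) show that for every $m\ge Ct^{d-1}$ there are $m$ points of $S^{d-1}$ whose average agrees with the spherical average on polynomials of degree at most $t$. Take such a set $\Theta$ with $t=200/h$ and $|\Theta|\asymp h^{1-d}$. Taylor's formula gives
$$\Big|\operatorname*{avg}_{\theta\in\Theta}e^{i\theta\cdot\zeta}-\operatorname*{avg}_{\theta\in S^{d-1}}e^{i\theta\cdot\zeta}\Big|\le2e^{-1/h}\qquad(|\zeta|\le8\pi/h). \tag{3}$$

Identify $(\theta,b)$ with the halfspace $\{\theta\cdot u>b\}$, which belongs to the item pair $((b+1)\theta,(b-1)\theta)$. Cut $\Theta\times[-1,1]$ into $M_0=2|\Theta|/h$ *cells* of length $h$. Cut each cell into $k=\lfloor T/M_0\rfloor\asymp h^{d-\kappa}$ equal *strata*. In each stratum place $T$ equally spaced *candidates*, shifted so that all their hyperplanes are distinct. The set $\mathcal T=\mathcal T_T$ contains one uniformly random candidate from each stratum, chosen independently.

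Let $\mathcal F$ be the class of functions $F(\theta,b)=(P-P')\{\theta\cdot u>b\}$ with $P,P'\in\mathcal P$.

**Lemma 1.** *Let $T^{-2}\le s\le1$. On any set of candidates with at most $M$ directions, $\mathcal F$ has an $s$-net in the maximum norm whose cardinality has logarithm at most $L^C\min\{s^{-p},\sqrt M/s\}$.*

*Proof.* We use the halving method (Matoušek et al., 1993) and two discrepancy theorems.

- Any $v$ points in $\mathbb R^d$ have a $\pm1$ coloring whose sum on every halfspace is $O(v^{1/2-1/(2d)})$ (Matoušek, 1995). This extends to multisets by giving opposite colors to pairs of coincident points.
- A set system on $v\ge2$ points, each lying in at most $t$ sets, has a coloring with all sums $O(\sqrt{t\log v})$ (Banaszczyk, 1998).

Suppose $v\le T^C$ and sort the points along each of the $M$ directions. Each halfspace in question, and the whole set, is a disjoint union of $O(L)$ dyadic intervals of one ordering. Each point lies in $O(ML)$ such intervals. The second theorem therefore gives discrepancy $O(L^2\sqrt M)$; compare Srinivasan (1997).

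The candidates split $\mathbb B$ into $O(T^{2d})$ regions. By rounding their masses, any $P$ is within $s/4$, on all candidates, of the uniform distribution on a multiset of $v\le T^C$ points, with $v$ a power of two. Take the better of the two colorings, balance it by recoloring, and keep one color class. This changes each halfspace mass by at most $C\min\{v^{-1/p},L^2\sqrt M/v\}$.

Under repeated halving these errors grow geometrically. We can therefore reach $v\le L^C\min\{s^{-p},\sqrt M/s\}$ with total error at most $s/2$. The resulting vectors of halfspace masses number at most $(CT^{2d})^v$, and their differences form the net. ∎

For $F\in\mathcal F$, let $a_Q$ be the average of $|F|$ over the candidates in the cell $Q$.

**Lemma 2.** *For $P,P'\in\mathcal P$ and $h\le\eta\le1$ there are numbers $g_Q\ge0$ such that*
$$\max_Qg_Q\le C\eta^{1-d},\qquad\operatorname*{avg}_Qg_Q^2\le C\eta^{1-d},\qquad W_1(P,P')\le C\eta+2\operatorname*{avg}_Qg_Qa_Q.$$

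*Proof.* By Kantorovich duality and a cutoff, $W_1(P,P')=\int f\,d(P-P')$ for a $C$-Lipschitz $f$ supported in $2\mathbb B$. Let $\varphi$ be smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$. The function $f_\eta$ with Fourier transform $\varphi(\eta|\xi|)\hat f(\xi)$ is uniformly within $C\eta$ of $f$. Polar coordinates give
$$f_\eta(u)=\operatorname*{avg}_{\theta\in S^{d-1}}G(\theta,\theta\cdot u),\qquad G(\theta,b)=c_d\int_{\mathbb R}|\tau|^{d-1}\varphi(\eta\tau)\hat f(\tau\theta)e^{2\pi i\tau b}\,d\tau .$$
By (3), replacing $S^{d-1}$ by $\Theta$ costs $O(\eta)$ on $\mathbb B$. With $g=\partial_bG$ we obtain
$$W_1(P,P')\le C\eta+\operatorname*{avg}_{\theta\in\Theta}\int_{-1}^1|g(\theta,b)F(\theta,b)|\,db. \tag{4}$$

Put $g_Q=\sup_Q|g|$. We have $g(\theta,b)=c_d\int\theta\cdot\nabla f(u)\,K_\eta(b-\theta\cdot u)\,du$, where $\hat K_\eta(\tau)=|\tau|^{d-1}\varphi(\eta\tau)$. Since $\hat K_1\in H^1(\mathbb R)$, the kernel $K_1$ is integrable. Thus $|g|\le C\|K_\eta\|_1\le C\eta^{1-d}$.

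Next, use Plancherel's identity and apply (3) to $|\hat f(\tau\theta)|^2=\iint f(u)f(u')e^{2\pi i\tau\theta\cdot(u-u')}du\,du'$. This gives
$$\operatorname*{avg}_{\Theta}\int_{\mathbb R}g^2\,db\le C+C\int_{|\xi|\le1/\eta}|\xi|^{d+1}|\hat f|^2\,d\xi\le C\eta^{1-d}.$$
Since $g(\theta,\cdot)$ has frequencies at most $1/h$, the same bound holds for $h\partial_bg$. The bound on $\operatorname{avg}g_Q^2$ now follows from $g_Q^2\le\frac2h\int_Q(g^2+h^2|\partial_bg|^2)$.

Finally, $F(\theta,\cdot)$ has variation at most $2$, so $h^{-1}\int_Q|F|\le a_Q+2/T$. Insert this in (4) and use $\eta^{1-d}/T\le C\eta$. ∎

**Sampling.** For dyadic $s\in[1/T,1]$, put
$$\pi_Q(s)=T^{-1}\#\{\text{candidates in }Q:|F|>3s\}\le k,\qquad R(s)=|\mathcal T|\,\|F\|_{\mathcal T}^2/s^2.$$
We claim that with probability at least $1-1/T$, for all $F\in\mathcal F$, all such $s$ and all sets $A$ of cells,
$$\sum_Q\pi_Q(s)\le2R(s)+L^Cs^{-p}, \tag{5}$$
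$$\sum_{Q\in A}\pi_Q(s)\le2R(s)+6L|A|+L^C\sqrt{|A|}/s. \tag{6}$$

The number $X$ of selected members of a fixed candidate set $S$ is a sum of independent Bernoulli variables with total mean $|S|/T$. Hence $\mathbb Ee^{-X}\le e^{-|S|/(2T)}$, and $|S|/T\le2X+2x$ except with probability $e^{-x}$. Apply this to $S=\{|F'|>2s\}$ for each $F'$ in the net of Lemma 1 on the cells of $A$, with $x=\log|\text{net}|+3L|A|$. If $F'$ is within $s$ of $F$ on these cells, then there
$$\{|F|>3s\}\subset S\subset\{|F|>s\},$$
so $X\le R(s)$. There are at most $T^m$ sets $A$ of size $m$, and a union bound proves (6). For (5), use the net on all candidates and $x=\log|\text{net}|+2L$.

Fix $\mathcal T$ satisfying (5) and (6). Given $P,P'$, take $\eta=\max\{h,\|F\|_{\mathcal T}^{2/(d+1)}\}$. By Lemma 2, it suffices to show $\operatorname{avg}g_Qa_Q\le L^C\eta$. Since $a_Q\le6/T+6\sum_ss\pi_Q(s)/k$, this reduces to proving, for each $s$,
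$$\operatorname*{avg}_Q\,g_Q\,s\pi_Q(s)/k\le L^C\eta. \tag{7}$$

**Case $d=2$.** By (5), $\operatorname{avg}\pi_Q/k\le L^C(\eta^3s^{-2}+\eta^{7/3}s^{-4/3})$. For $s>\eta$, (7) follows from $g_Q\le C/\eta$. For $s\le\eta$, it follows from Cauchy–Schwarz, $\pi_Q/k\le1$ and $\operatorname{avg}g_Q^2\le C/\eta$.

**Case $d\ge3$.** By (5), cells with $\pi_Q\le12L$ contribute at most $L^C(R+s^{-2})$ to $\sum\pi_Q^2$. For $\lambda=12L\cdot2^i\le k$ with $i\ge0$, let $A=\{Q:\lambda<\pi_Q\le2\lambda\}$. Then (6) gives $|A|\lambda\le4R+L^C\sqrt{|A|}/s$, and so $|A|\lambda^2\le8kR+L^C/s^2$. Summing over $\lambda$,
$$\operatorname*{avg}_Q(s\pi_Q/k)^2\le L^C\Big(\|F\|_{\mathcal T}^2+\frac1{k^2M_0}\Big)\le L^C\eta^{d+1},$$
because $k^2M_0\asymp h^{-d-1}$. Cauchy–Schwarz gives (7). ∎

### B.3 Proof of Theorem 4.2

We view hyperplanes as points of a parameter space. Lemma 3 builds a function on that space that vanishes at all queried points. Lemma 4 realizes it as the halfspace masses of a signed measure. The positive and negative parts of this measure, after a small correction, are the two populations. Notation from B.2 is not used here.

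**Parameters.** Let $r=\min\{d,3\}$. Fix an even integer $J\ge4$ and let $D$ be a large integer. For $0\le j\le J$, set
$$\Lambda=D^J,\quad\ell_j=\Lambda^{-j},\quad\rho=\ell_J,\quad n=\rho^{-(r+1)/2},\quad K=\rho^{-(r-1)/2},\quad m_j=(\Lambda/D^3)^{J-j}.$$
Then
$$Kn^d=n^\kappa,\qquad K\le1/\rho,\qquad m_J=1,\qquad\Lambda^{-3}\ell_j/\rho\le m_j\le\ell_j/\rho.$$

Constants in $\lesssim$ and $O(\cdot)$ may depend on $d$, $J$ and orders of derivatives. Exponents $C$ depend only on $d$. A quantity is *negligible* if it is $O(D^{-a})$ for every $a$. Multiplying by a fixed power of $n$ preserves this property.

A function is *$\ell$-smooth* if its derivatives of each order $a\ge0$ are $O(\ell^{-a})$. A bounded function $\psi$ on $\mathbb R$ is *$\lambda$-high* if $\hat\psi$ vanishes on $(-\lambda,\lambda)$. For such $\psi$, every $\phi\in C_c^\infty(\mathbb R)$ and every $a$,
$$\Big|\int\phi\psi\Big|\lesssim\lambda^{-a}\|\phi^{(a)}\|_1\|\psi\|_\infty. \tag{8}$$
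This is a form of Bohr's inequality. To see it, subtract from $\phi$ its convolution with a Schwartz kernel whose transform equals $1$ near $0$ and is supported in $(-\lambda,\lambda)$, and use Taylor's formula.

Write points of $\mathbb R^r$ as $z=(s,w)$, and call $s\in\mathbb R$ the *time*. Let $\beta$ be the last coordinate of $w$. The *strip* is $\Sigma=[0,n]\times[-1,1]^{r-1}$.

**Lemma 3.** *Let $Z$ be a multiset of at most $\Lambda^{-5}Kn^r$ points of $\mathbb R^r$. After a change of coordinates $w\mapsto w-w_0-s\omega$, with $w_0\in[0,n]^{r-1}$ and $\omega\in[0,1]^{r-1}$, there are real functions $U_0,\dots,U_J$ supported in $\Sigma$ with the following properties.*

*(a) $U_0-U_1-\dots-U_J$ vanishes on $Z$.*

*(b) $U_0=b'(s)\chi(w)\cos(2\pi D\beta)$, where $b,\chi$ are $1$-smooth and compactly supported, and $\|U_0\|_2^2\gtrsim n$.*

*(c) For $j\ge1$, $U_j$ is a sum of at most $n^C$ terms $A(z)\psi(\beta)$. Each $A$ is $(\ell_{j-1}/D)$-smooth and supported in $\Sigma$. Each $\psi$ is $O(1)$ and $(D^2/\ell_{j-1})$-high.*

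*(d) Every $U_j$ is $(\ell_j/D)$-smooth, and $\|\partial_sU_j\|_2^2\le\Lambda^Cn\ell_j^{r-1}$.*

*Proof.* Distances are in the maximum norm. Let $\mu(z,\Delta)$ count the points $z_t=(s_t,w_t)$ of $Z$ within distance $\Delta$ of $z$. The coordinate change preserves times and volumes, and distorts distances by a factor of at most $2$.

**Step 1: Choosing the strip.** Choose $w_0$ and $\omega$ uniformly and independently. A *window* is an interval $[i,i+1)$ with $i\in\{0,\dots,n-1\}$. It is *sparse* if, in the new coordinates,
$$\mu((i,0),\Delta)\le\Lambda^{-4}K\Delta^r\qquad\text{for all }\Delta\ge1.$$
If a window is not sparse, the Hardy–Littlewood maximal function of the counting measure of $Z$ is $\gtrsim\Lambda^{-4}K$ on $[i,i+1)\times\{0\}$. By the maximal inequality, the set where it is that large has volume $O(n^r/\Lambda)$. Averaging over $w_0$, the expected number of such windows is $O(n/\Lambda)$.

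Fix $j\ge1$ and write $\ell=\ell_{j-1}$. Using the original coordinates, define the nonrandom set
$$\Omega_j=\{z:\mu(z,\Delta)\le\Lambda^2K\Delta^{r-2}(1+\Delta)^2\text{ for all }\Delta\ge\ell\}.$$
Consider ordered pairs $(t,t')$ of points of $Z$ with times in $[0,n]$, allowing $t=t'$. Such a pair *straddles* $z=(s,w)$ if, in the new coordinates,
$$s_t\le s+\ell,\qquad s_{t'}\ge s-\ell,\qquad|w_t-w|\le4\ell,\qquad|w_{t'}-w|\le4\ell.$$
Put $\Psi_j(z)=m_j^{-2}\sum(1+|s_t-s_{t'}|)^{-2}$, summed over the pairs that straddle $z$.

We estimate $\Psi_j$ by counting pairs under a random projection, as in Kaufman (1968). Group the pairs by the condition $\ell+|s_t-s_{t'}|\in[\Delta,2\Delta)$, for $\Delta=\ell,2\ell,4\ell,\dots$. There are $O(\log n)$ groups, and in each the following holds.

- The points straddled by a pair lie within $O(\Delta)$ of both its members and fill a volume $O(\Delta\ell^{r-1})$.
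- To straddle a point of $\Sigma$, a pair needs $|w_t-w_{t'}|\le8\ell$ and $|w_t|\le5$. The first event depends only on $\omega$ and has probability $O((\ell/\Delta)^{r-1})$. Given $\omega$, the second has probability $O(n^{1-r})$.
- If a pair straddles a point of $\Omega_j$ for some $(w_0,\omega)$, then $z_t$ is within $O(\Delta)$ of $\Omega_j$ and of $z_{t'}$. For each $t$, this leaves $O(\Lambda^2K\Delta^{r-2}(1+\Delta)^2)$ choices of $t'$.

Multiply these bounds by $|Z|\le Kn^r$ and by the weight $O(m_j^{-2}(1+\Delta)^{-2})$. All factors involving $\Delta$ cancel. The expected integral of $\Psi_j$ over $\Sigma\cap\Omega_j$ is therefore $O(\Lambda^2m_j^{-2}K^2\ell^{2r-2}n\log n)$. Moreover,
$$m_j^{-2}K^2\ell_j^{r-1}\le\Lambda^6(\rho/\ell_j)^{3-r}\le\Lambda^6.$$
By Markov's inequality, we can fix coordinates in which only $O(n/\Lambda)$ windows are not sparse and
$$\int_{\Sigma\cap\Omega_j}\Psi_j\le\Lambda^Cn\ell_j^{r-1}\qquad(1\le j\le J). \tag{9}$$

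**Step 2: Good times.** Let $\mathcal I_J$ be the set of sparse windows at distance at least $n/\Lambda$ from $0$ and $n$. Recursively, put a window in $\mathcal I_{j-1}$ if every run of consecutive windows containing it has at least half of its members in $\mathcal I_j$. Then $\mathcal I_{j-1}\subset\mathcal I_j$. The complement of $\mathcal I_{j-1}$ can be covered by violating runs with overlap at most two, so it is at most four times as large as the complement of $\mathcal I_j$. Hence $|\mathcal I_0|\ge n/2$ for large $D$.

The *middle* of $[i,i+1)$ is $(i+\frac14,i+\frac34)$. Call $z$ *$j$-light* if $\mu(z,\ell_a/8)<2m_a$ for $1\le a\le j$.

Let $W=[i,i+1)$ be sparse. Project the $O(\Lambda^{-4}K)$ points within distance $2$ of $(i,0)$ onto the time axis. The maximal function of their counting measure is $O(\Lambda^{-4}K)$ on a subset of $[i+\frac38,i+\frac58]$ of measure at least $\frac18$. For $j\ge1$, convolve the uniform density on this subset with a smooth probability bump of radius $\ell_{j-1}/10$. The result is an $\ell_{j-1}$-smooth probability density $\zeta_{W,j}$, compactly supported in the middle of $W$. It satisfies
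$$\zeta_{W,j}(s)\ne0,\ |w|\le1\quad\Longrightarrow\quad(s,w)\text{ is }(j-1)\text{-light}, \tag{10}$$
because the count at scale $\ell_a/8$ is $O(\Lambda^{-4}K\ell_a)$, which is less than $m_a$.

**Step 3: Cores.** The level-$j$ *blocks* are the windows in $\mathcal I_j$ and the maximal runs of other windows. Each lies in a block of level $j-1$. The level-$j$ *rows* are the closed cubes $R\subset\mathbb R^{r-1}$ of radius $\ell_j$, centered on $\ell_j\mathbb Z^{r-1}$, that meet $[-1,1]^{r-1}$. Let $R^+$ be the concentric cube of radius $3\ell_j$.

For a block $B$ and a row $R$ of level $j$, consider the points of $Z$ in $B\times R^+$. Let $\operatorname{core}(B,R)$ be the set of $s$ such that at least $m_j$ of these points have time $\le s$ and at least $m_j$ have time $\ge s$. This is a closed, possibly empty, subinterval of $B$. Fewer than $2m_j$ of the points have times outside it.

Let $\operatorname{core}^+(B,R)$ be its closed $\ell_j/4$-neighborhood, and put
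$$E_j=\bigcup_{B,R}\operatorname{core}^+(B,R)\times R.$$
We construct the functions so that $F_j=U_0-U_1-\dots-U_j$ satisfies:

- **(I)** $F_j=0$ on $E_j$.
- **(II)** $F_j$ is $(\ell_j/D)$-smooth and supported in $\Sigma$, and $|\partial_sF_j|\lesssim1$.
- **(III)** If $\partial_sF_j(z)\ne0$, then $z$ is $j$-light and its time is in the middle of a window of $\mathcal I_j$.

Since $m_J=1$, the set $E_J$ contains every point of $Z$ in the interior of $\Sigma$. Thus (I) and (II) give (a).

For $j=0$, let $b$ be the sum of translates of a fixed nonzero bump, one in the middle of each window of $\mathcal I_0$. Let $\chi$ be a fixed nonzero bump in $[-1,1]^{r-1}$. This gives (b), (II) and (III). A sparse window has empty level-$0$ cores, since $O(\Lambda^{-4}K)<m_0$. The enlarged cores of the other blocks miss the middles of the windows of $\mathcal I_0$. So (I) holds as well.

**Step 4: High frequency multipliers.** Suppose $F_{j-1}$ has been built, and fix a row $R$ of level $j-1$. Its *children* are the level-$j$ rows $R'$ that meet it. They satisfy $R'^+\subset R^+$. A child is *fresh* in a level-$(j-1)$ block $B$ if
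$$\operatorname{core}(B',R')\not\subset\operatorname{core}(B,R)\quad\text{for some level-}j\text{ block }B'\subset B.$$
In that case, a closed half-line starting in the child's core misses the parent's core. So at least $m_j$ points of $B\times R'^+$ have times outside the parent's core. The cubes $R'^+$ have bounded overlap. Hence each block has $O(m_{j-1}/m_j)=O(\Lambda/D^3)$ fresh children.

List the windows of $\mathcal I_{j-1}$ in order as $W_1,W_2,\dots$. The consecutive differences in the sequence
$$1,\quad\int_{-\infty}^s\zeta_{W_1,j},\quad\int_{-\infty}^s\zeta_{W_2,j},\quad\dots,\quad0$$
form a partition of unity $\{\sigma_a(s)\}$. The support of each $\sigma_a$ comes within $1/4$ of at most three level-$(j-1)$ blocks. Let $I_a$ be the projection onto the $\beta$-axis of all children that are fresh in these blocks.

We build a high frequency function equal to $1$ on $I_a$, by the contraction argument of Donoho and Stark (1989). Choose an $\ell_j$-smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $I_a$ and has support of measure $O(\ell_{j-1}/D^3)$. Let $\lambda=D^2/\ell_{j-1}$ and $\Phi_\lambda=\lambda\Phi(\lambda\,\cdot)$, where $\Phi$ is a fixed real Schwartz function with $\hat\Phi=1$ on $[-1,1]$.

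On bounded functions supported in $\operatorname{supp}\phi$, convolution with $\Phi_\lambda$ has norm $O(1/D)$ in the maximum norm. So the equation $v=\phi\cdot(1+\Phi_\lambda*v)$ has a solution with $|v|\le2$. The function $\psi_a=v-\Phi_\lambda*v$ equals $1$ on $I_a$ and is $\lambda$-high. It is $\ell_j$-smooth because $\lambda\le1/\ell_j$.

Let $\{\chi_R\}$ be an $\ell_{j-1}$-smooth partition of unity on $[-1,1]^{r-1}$ with $\chi_R$ supported in $R$. Define
$$f_R(s,w)=\chi_R(w)F_{j-1}(s,w)\sum_a\sigma_a(s)\psi_a(\beta).$$
We claim that
$$f_R=\chi_RF_{j-1}\quad\text{on }E_j. \tag{11}$$
Indeed, let $z\in\operatorname{core}^+(B',R')\times R'$ with $w\in R$, and let $B\supset B'$ be the block of level $j-1$. If $R'$ is fresh in $B$, the sum over $a$ equals $1$ at $z$. Otherwise $z\in E_{j-1}$, and both sides of (11) vanish.

**Step 5: Interpolating in time.** Let $S_R$ be the union of $(-\infty,0]$, $[n,\infty)$ and the enlarged cores of all children of $R$. A *gap* is a component $(s_-,s_+)$ of its complement. A gap is *long* if its length $G$ is at least $8$ and it meets a window of $\mathcal I_{j-1}$.

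By Step 2, a long gap contains at least $G/2-2\ge G/4$ windows $W\in\mathcal I_j$. Let $\zeta$ be the average of their densities $\zeta_{W,j}$, so that $|\zeta|\lesssim1/G$. Let $\varphi$ be $\ell_{j-1}$-smooth, equal to $1$ near $s_\pm$, and supported within $\ell_{j-1}/8$ of $s_\pm$.

Put $U^R=f_R$ outside the long gaps. On a long gap, define $U^R$ by continuity at $s_-$ and
$$\partial_sU^R=\varphi\,\partial_sf_R+\zeta(s)\int_{s_-}^{s_+}(1-\varphi(s'))\,\partial_sf_R(s',w)\,ds'.$$
Then $U^R=f_R$ near both endpoints. Set $U_j=\sum_RU^R$.

If $(s,w)\in E_j$ and $w\in R$, then $s\in S_R$, so (11) gives (I). The map $f_R\mapsto U^R$ is linear and acts only in $s$. Integration by parts shows that it is bounded in the maximum norm, and that the displayed integral is $O(\sup_s|f_R(s,w)|)$. Hence it preserves $\ell$-smoothness for every $\ell\le\ell_{j-1}$, as well as the bound $|\partial_sf_R|\lesssim1$. This gives (II). The map also commutes with multiplication by $\psi_a(\beta)$, so applying it to each $\chi_RF_{j-1}\sigma_a$ gives (c).

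If $\partial_sU^R(z)\ne0$, then either $\partial_sF_{j-1}(z)\ne0$ or $\zeta_{W,j}(s)\ne0$ for some $W\in\mathcal I_j$. By the induction hypothesis and (10),
$$z\text{ is }(j-1)\text{-light, and }s\text{ is in the middle of a window }W\in\mathcal I_j. \tag{12}$$
The same therefore holds wherever $\partial_sF_j(z)\ne0$. Suppose such a point had $\mu(z,\ell_j/8)\ge2m_j$, and take a level-$j$ row $R'\ni w$. All the counted points lie in $W\times R'^+$, so one of them has its time in $\operatorname{core}(W,R')$. Then $(s',w)\in E_j$ whenever $|s'-s|\le\ell_j/8$, which forces $\partial_sF_j(z)=0$. This contradiction proves (III).

**Step 6: The bound on $\partial_sU_j$.** The bound in (d) is clear for $j=0$. For $j\ge1$, suppose $\partial_sU^R(z)\ne0$, and let $W$ be as in (12).

First, $z\in\Omega_j$. Sparsity of $W$ gives $\mu(z,\Delta)\lesssim\Lambda^{-4}K(1+\Delta)^r$, which suffices if $r=2$ or $\Delta\ge\ell_1/8$. If $r=3$ and $\ell_{j-1}\le\Delta<\ell_1/8$, lightness gives $\mu(z,\Delta)\lesssim\Lambda\Delta/\rho=\Lambda K\Delta$. The factor $\Lambda^2$ in the definition of $\Omega_j$ absorbs the constants and the change of coordinates.

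Next we show that
$$|\partial_sU^R(z)|^2\lesssim\Psi_j(z)+\Lambda^2/n^2. \tag{13}$$
Suppose $s$ is within $\ell_{j-1}/8$ of $S_R$. Then it is within $\ell_{j-1}/4$ of the core of a child, and the block of that core must be $W$. This core supplies $m_j^2$ straddling pairs with times in $W$. So $\Psi_j(z)\ge1/4$, and (13) holds.

Otherwise $s$ lies in a gap $(s_-,s_+)$ of length $G$, and $|\partial_sU^R(z)|\lesssim1/(1+G)$. For a long gap, this holds because $\varphi(s)=0$. For any other gap we have $\partial_sf_R(z)\ne0$, so the gap meets a window of $\mathcal I_{j-1}$ and $G<8$.

If the gap ends at $0$ or $n$, then $G\ge n/\Lambda$ and (13) follows. If not, $s_--\ell_j/4$ is the right endpoint of some $\operatorname{core}(B',R')$ with $R'$ a child. There are two cases.

- If $B'=W$, at least $m_j$ points of $B'\times R'^+$ have times in $[s-1,s]$.
- If $B'\ne W$, then $B'$ lies to the left of $W$, and at least $m_j$ such points have times in $[s_--1,s]$.

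The symmetric argument gives $m_j$ points with times in $[s,s_++1]$. Hence $\Psi_j(z)\ge(G+3)^{-2}$, which proves (13).

The rows have bounded overlap, so (9) and (13) give
$$\|\partial_sU_j\|_2^2\lesssim\Lambda^Cn\ell_j^{r-1}+\Lambda^2/n.$$
Since $n^{-2}\le\ell_j^{r+1}$, this proves (d). ∎

**From functions to measures.** Write points of $\mathbb R^d$ as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$. For $z=(\alpha,\beta)\in\mathbb R^{d-1}\times\mathbb R$, let
$$H_z=\{(x,y):ny<\alpha\cdot x+\beta\}.$$
Split $\alpha=(s,v,v')\in\mathbb R\times\mathbb R^{r-2}\times\mathbb R^{d-r}$ and put $w=(v,\beta)$. Define $V_j(z)=\chi_0(v')U_j(s,w)$, where $\chi_0$ is a fixed nonzero bump in $[-1,1]^{d-r}$. If $d=r$, take $\chi_0=1$.

**Lemma 4.** *For each $j$ there is an absolutely continuous signed measure $\nu_j$ on $[-1,1]^{d-1}\times[-2,2]$ with $|\nu_j|(\mathbb R^d)\le\Lambda^Cn$. The quantities $\nu_j(H_z)-V_j(z)$ and $\nu_j(E\times\mathbb R)$ are negligible, uniformly in $z$ and in Borel sets $E$.*

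*Proof.* Write $V=V_j$. Let $\ell=\ell_{j-1}/D$ if $j\ge1$, and $\ell=1$ if $j=0$. In both cases, $V$ is a sum of at most $n^C$ terms $\chi_0A\psi$, where $A$ is $\ell$-smooth and $\psi$ is $(D/\ell)$-high. Put $Y=ny$, $\mathcal X=[-1,1]^{r-1}\times[-\ell,\ell]^{d-r}$, and
$$g(x,Y)=\int|\tau|^{d-1}\hat V(\tau x,\tau)e^{2\pi i\tau Y}\,d\tau.$$
Let $\nu_j$ be the measure $\partial_Yg\,dx\,dY$ restricted to the wedge $\mathcal W=\{x\in\mathcal X,\ |Y|\le n|x_1|+d\}$.

*The part outside the wedge.* The function $\tau\mapsto\hat V(\tau x,\tau)$ is the Fourier transform of $\phi_x(Y)=\int V(\alpha,Y-\alpha\cdot x)\,d\alpha$. For $x\in\mathcal X$, the support of $\phi_x$ lies in $|Y|\le n|x_1|+d-1$. Up to a constant, $\partial_Yg$ is $\phi_x^{(d)}$ for odd $d$, and its Hilbert transform for even $d$. So, for $x\in\mathcal X$ and $(x,Y)\notin\mathcal W$,
$$\partial_Yg(x,Y)=c'_d\int V(z)\,(Y-\alpha\cdot x-\beta)^{-d-1}\,dz,$$
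with $c'_d=0$ for odd $d$. Applying (8) in $\beta$ shows that the integral of $|\partial_Yg|$ over $(\mathcal X\times\mathbb R)\setminus\mathcal W$ is negligible.

*Halfspace masses.* Since $g(x,\pm\infty)=0$, it follows that $\nu_j(E\times\mathbb R)$ is negligible. It also follows that, up to a negligible error, $\nu_j(H_z)$ equals
$$\int_{\mathcal X}g(x,\alpha\cdot x+\beta)\,dx=\int_{\xi/\tau\in\mathcal X}\hat V(\xi,\tau)e^{2\pi i(\xi\cdot\alpha+\tau\beta)}\,d\xi\,d\tau.$$
Let $\Xi=\max\{\ell|\xi_1|,\dots,\ell|\xi_{r-1}|,|\xi_r|,\dots,|\xi_{d-1}|\}$. Integration by parts in $\alpha$, and (8) in $\beta$, give for all $a,a'$
$$|\hat V(\xi,\tau)|\lesssim n^CD^{-a}(1+\ell|\tau|)^a(1+\Xi)^{-a'}.$$
The omitted frequencies satisfy $\ell|\tau|<\Xi$, so their contribution is negligible. Hence $\nu_j(H_z)-V(z)$ is negligible.

*Total variation.* By Plancherel's identity and the substitution $\xi=\tau x$,
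$$\int(x_1^2+n^{-2})|\partial_Yg|^2\,dx\,dY=4\pi^2\int\big(\xi_1^2|\tau|^{d-1}+n^{-2}|\tau|^{d+1}\big)|\hat V|^2\,d\xi\,d\tau.$$
Since $V$ is $(\ell_j/D)$-smooth, the range $|\tau|>D^2/\ell_j$ contributes negligibly. Using (d), $\|V\|_2^2\lesssim n$ and $n^{-2}\le\ell_j^{r+1}$, we bound the integral by $\Lambda^Cn\ell_j^{r-d}$. On the other hand,
$$\int_{\mathcal W}\frac{dx\,dY}{x_1^2+n^{-2}}\lesssim\ell^{d-r}n\log n.$$
Since $\ell\le\Lambda\ell_j$, Cauchy–Schwarz gives $|\nu_j|(\mathbb R^d)\le\Lambda^Cn$. ∎

**Completing the proof.** Given $T$, let $D\ge D_0(d,J)$ be the smallest integer with $2^dT\le\Lambda^{-5}n^\kappa$. By dilation, we may work in the ball of radius $10d$.

Represent each nonvertical queried hyperplane by its parameter $z$. By averaging, there is $v_0'\in[0,n]^{d-r}$ such that at most $(2/n)^{d-r}T\le\Lambda^{-5}Kn^r$ of these parameters have $|v'-v_0'|_\infty\le1$. Let $Z$ be their projections to $(s,w)$, and apply Lemma 3.

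Write $w_0=(v_0,\beta_0)$ and $\omega=(\omega_v,\omega_\beta)$, and split $x=(x_1,x_v,x_{v'})$ in the same way as $\alpha$. The parameter changes $v'\mapsto v'-v_0'$ and $w\mapsto w-w_0-s\omega$ are induced by the affine map
$$x_1\mapsto x_1+\omega_v\cdot x_v+\omega_\beta,\qquad y\mapsto y-(v_0\cdot x_v+v_0'\cdot x_{v'}+\beta_0)/n.$$
This map is $C$-bi-Lipschitz and preserves vertical hyperplanes. The preimage of the box in Lemma 4 lies in the open ball. We use the new coordinates from now on.

Let $\nu=\nu_0-\nu_1-\dots-\nu_J$. By Lemma 3(a) and Lemma 4, its total mass and its mass on every queried halfspace are negligible. We now make these masses exactly zero.

First add an atom, at an interior point on no queried hyperplane, to cancel the total mass. Hyperplanes that miss the open ball then need no correction. For each remaining hyperplane, choose interior points $u,u'$ that lie on no queried hyperplane and are separated by that one alone, as in Lemma 2 of Tatli et al. (2024). Adding a multiple of $\delta_u-\delta_{u'}$ corrects that hyperplane and affects no other. All these corrections together have negligible total variation.

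Consider the test function $f(x,y)=\int V_0(z)1_{H_z}(x,y)\,dz$, which is $O(n)$. By (8), $\int V_0V_j$ is negligible for $j\ge1$. Therefore
$$\int f\,d\nu=\|V_0\|_2^2+o(1)\gtrsim n.$$
Each partial derivative of $f$ has the form $\int\varpi(\alpha)V_0(\alpha,ny-\alpha\cdot x)\,d\alpha$, where $\varpi=-n$ or $\varpi=\alpha_i$. Integrate by parts in $s$, using the factor $b'(s)$ in $V_0$. If the derivative falls on $\varpi$, the result is $O(n)$. If it falls on the last argument, the integrand is $O(nD|x_1|)$ on a time interval of length at most $2/|x_1|$. So $f$ is $O(Dn)$-Lipschitz.

Normalize the positive and negative parts of $\nu$ to probability measures $P,P'$. They give the same answers, and
$$W_1(P,P')\gtrsim\frac{n}{Dn\cdot\Lambda^Cn}\ge n^{-1-C/J},$$
because $\Lambda\le n^{1/J}$. The choice of $D$ gives $n^{\kappa-5/J}\lesssim T$. Taking $J$ large in terms of $d$ and $\varepsilon$ proves the theorem. ∎

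### B.4 Proofs of Theorems 4.3 and 4.4

We return to the notation of B.2. Both upper bounds follow from one inequality.

**Lemma 5.** *Let $P^\star\in\mathcal C$ and $T^{-1/\kappa}\le\eta\le1$. With probability at least $1-\delta$, every solution of (2) on $\mathcal T_T$ satisfies*
$$W_1(P^\star,\hat P)\le L^{C_1}\Big(\eta\,\mathrm{TV}(P^\star,\hat P)+\sqrt{\eta^{1-2d}\log(2/\delta)/N}\Big),$$
*where $C_1$ depends only on $d$.*

*Proof.* Put $\xi=\hat q-q(P^\star)$ and $s_0=\eta^{(d+1)/2}\ge1/T$, so that $s_0^{-p}=\eta^{-d}$. For a fixed vector $a$, Hoeffding's inequality gives $\langle\xi,a\rangle_{\mathcal T}\le\|a\|_{\mathcal T}\sqrt{x/N}$ except with probability $e^{-x}$.

Take the nets of Lemma 1 at the scales $s_i=2^{-i}s_0$, ending at a scale in $[T^{-2},2T^{-2}]$. Apply Hoeffding's inequality to all members of the first net, to all differences between members of consecutive nets, and to the signed coordinate vectors. A union bound shows that, with probability at least $1-\delta$, every $F\in\mathcal F$ satisfies
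$$\langle\xi,F\rangle_{\mathcal T}\le L^C\sqrt{\frac{\log(2/\delta)}N}\Big((\|F\|_{\mathcal T}+s_0)s_0^{-p/2}+\sum_is_i^{1-p/2}+T^{-3/2}\Big).$$
Since $p<2$, the right side is at most $\Gamma(\|F\|_{\mathcal T}+s_0)$, where $\Gamma=L^C\sqrt{\eta^{-d}\log(2/\delta)/N}$.

By the Jordan decomposition, $\hat P-P^\star=V(P-P')$ with $V=\mathrm{TV}(P^\star,\hat P)$ and $P,P'\in\mathcal P$. Let $E=q(\hat P)-q(P^\star)$. Optimality in (2) gives
$$\|E\|_{\mathcal T}^2\le2\langle\xi,E\rangle_{\mathcal T}\le2\Gamma(\|E\|_{\mathcal T}+s_0V),$$
so $\|E\|_{\mathcal T}\le4\Gamma+s_0V$. Apply Theorem 4.1 to $P,P'$ and use $x^{2/(d+1)}\le\eta+\eta^{-(d-1)/2}x$. This gives
$$W_1(P^\star,\hat P)\le L^C\big(\eta V+\eta^{-(d-1)/2}\|E\|_{\mathcal T}\big),$$
and the lemma follows. ∎

**Upper bound in Theorem 4.3.** Use Lemma 5 with $\mathrm{TV}\le1$ and $\eta=\max\{T^{-1/\kappa},N^{-1/(2d+1)}\}$. Each stratum contains one queried offset, so the fraction of pairs that separate $u$ from $u'$ is at most $|u-u'|+h$. An optimal coupling therefore gives $W_{\mathcal G}(\mathbf p^\star,\hat{\mathbf p})\le W_1(P^\star,\hat P)+h$.

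**Lower bound in Theorem 4.3.** Populations with the same $q$ give the same law of the data. The risk is thus at least $\operatorname{diam}(\mathcal T)/2$, and Theorem 4.2 gives the first term.

For the second term, place $\asymp\eta^{-d}$ disjoint balls of radius $\eta$ inside $\frac12\mathbb B$, with centers $u_i$ on a grid. Fix a smooth nonzero $\phi$ supported in $\mathbb B$, with $|\phi|\le1$ and $\int\phi=0$. Put $\phi_i=\phi((\cdot-u_i)/\eta)$. For a sign vector $\sigma$, let $P_\sigma$ have density proportional to $1+\sum_i\sigma_i\phi_i$ on $\mathbb B$. The $C$-Lipschitz test function $\eta\sum_i(\sigma_i-\sigma_i')\phi_i$ shows that
$$W_1(P_\sigma,P_{\sigma'})\ge c\eta^{d+1}\#\{i:\sigma_i\ne\sigma_i'\}.$$

Each hyperplane meets $O(\eta^{1-d})$ of the balls, so at least half of the balls meet $O(T\eta)$ hyperplanes. Flipping the sign of such a ball changes only the corresponding probabilities $q_t$. These lie in $[c,1-c]$ and change by $O(\eta^d)$. The Kullback–Leibler divergence between the two data laws is thus $O(N\eta^{2d+1})$. For $\eta=cN^{-1/(2d+1)}$, Pinsker's inequality makes their total variation distance at most $1/2$.

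Assouad's lemma (Tsybakov, 2009) bounds the risk below by $c\eta^{d+1}\sum_i(1-\mathrm{TV}_i)$, where $\mathrm{TV}_i$ is the largest distance between data laws whose sign vectors differ only at $i$. This is at least $c\eta$. ∎

**Proof of Theorem 4.4.** Convolution with $\mathcal N(0,\sigma^2I)$ moves a member of $\mathcal P_{\gamma,B}$ by at most $CB\sigma^\gamma$ in total variation. Two such Gaussians with means $u,u'$ are within $|u-u'|/\sigma$ in total variation. Hence
$$\mathrm{TV}(P^\star,\hat P)\le CB\sigma^\gamma+W_1(P^\star,\hat P)/\sigma.$$
Insert Lemma 5 with $\sigma=2L^{C_1}\eta$, and move the term $\frac12\mathrm{TV}(P^\star,\hat P)$ to the left. We obtain
$$\mathrm{TV}(P^\star,\hat P)\le CBL^{C_1}\eta^\gamma+\sqrt{\eta^{-2d-1}\log(2/\delta)/N}.$$
Take $\eta=\max\{T^{-1/\kappa},N^{-1/(2\gamma+2d+1)}\}$. Passing to region masses cannot increase total variation, which completes the proof. ∎
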